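# A Correlation Threshold for Policy Iteration in Discrete-Time Mean–Variance Asset-Liability Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2024) proved that entropy-regularized policy iteration solves a $T$-period mean–variance asset-liability problem within $T$ updates. We determine how far this bound can be lowered. If the initial gain on wealth is deterministic, two updates suffice. If it may depend on the history of the liability, the count is governed by the correlation $\rho$ between asset and liability. For binary liability shocks there is a threshold $\rho_c$: a fixed accuracy takes $\Theta(\log T)$ updates in the worst case when $0<|\rho|<\rho_c$, and $\Theta(T)$ updates when $|\rho|>\rho_c$. The threshold tends to $1/\sqrt2$ as rebalancing becomes frequent. We also show that Li's moment assumptions allow no $o(T)$ bound, even for feedback policies whose gain is arbitrarily close to optimal.

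## 1 Introduction

Policy iteration goes back to Howard (1960). Kleinman (1968) and Hewer (1971) applied it to linear-quadratic control, where it is Newton's method for the Riccati equation. Guo, Li and Xu (2023) obtained local superlinear convergence under entropy regularization. Local results do not say how many updates are needed to come near the optimum. This matters on a finite horizon, because each update costs about as much as a full pass of dynamic programming.

In portfolio selection, Wang and Zhou (2020) showed that exploratory policy iteration for the continuous-time mean–variance problem ends after two updates from a linear Gaussian policy. Cui et al. (2023) studied the discrete-time problem. Li (2024) added an exogenous liability correlated with the risky asset and proved that, from a constant-gain Gaussian policy, the rule at period $t$ is optimal after $T-t$ updates. Hu, Yu and Xia (2026) give the bound $T$, and a gap-dependent bound, for tabular problems. With a correlated volatility factor, Cheng, Chen and Wang (2026) prove monotone convergence and a local quadratic rate. Huh, Kim and Jeong (2026) bound the Lipschitz constant of an improvement operator in a one-factor model and note that it vanishes at zero correlation. To our knowledge, no earlier work finds the worst-case dependence on the horizon in such a model, or a transition in the correlation.

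The transition has a simple cause. The optimal gain on wealth does not depend on the liability. However, if the current policy performs worse after some liability shocks than after others, the update hedges against those shocks, and the hedge has a cost. When the correlation is weak, we prove that each update multiplies the *logarithm* of the suboptimality ratio by at most $2\rho^2$ for binary shocks. When it is strong, we construct policies whose hedging costs recreate the differences that prompted the hedge, for a number of updates proportional to $T$.

Several ingredients have precedents. The two-update statement is the discrete analogue of Wang and Zhou's. The quadratic coefficient of the optimal value is the opportunity process of Černý and Kallsen (2007). The number $1-2\rho^2$ appears in the variance-optimal measure under correlated volatility (Hobson, 2004), through a power transformation of the kind used by Zariphopoulou (2001). Our upper bound uses the contraction coefficient of Birkhoff (1957). Bertsekas (2018) discusses how policy iteration can settle on a wrong solution of an infinite-horizon Bellman equation. Our linear lower bound is a transient, finite-horizon form of that effect.

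Section 2 sets up the problem. Section 3 gives upper and lower bounds for general noise, and Section 4 derives the threshold. Section 5 evaluates the bounds numerically and Section 6 concludes. The proofs are in the Appendix.

## 2 Formulation

The asset-liability model of Li (2024) is
$$
x_{t+1}=Ax_t+r_tu_t,\qquad r_t=B+Dw_t^x,\qquad l_{t+1}=(\bar A+\bar Cw_t^l)l_t,\qquad t=0,\dots,T-1,
$$
with objective
$$
\min_\pi\ \mathbb E\Big[(x_T-l_T)^2+\lambda\sum_{t=0}^{T-1}\int\pi_t(u)\ln\pi_t(u)\,du\Big].
$$
Here $l_t$ is the liability, and $x_t$ is wealth less the discounted Lagrange multiplier of the mean constraint, which is held fixed. We take $A,D,\bar A,\bar C,l_0,\lambda>0$ and $T\ge2$.

The pairs $(w_t^x,w_t^l)$ are independent over time, with zero means, unit variances and correlation $\rho$. Except in Theorem 5, they are copies of one pair $(w,v)$ with $\operatorname{Var}(w\mid v)>0$. We call the noise **binary** if $v=\pm1$ and $\mathbb E[w^2\mid v]=1$. Then $\mathbb E[w\mid v]=\rho v$. The asset shock $w$ may still have a density.

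Let $\mathcal G_t=\sigma(w_0^l,\dots,w_{t-1}^l)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. We consider policies
$$
\pi_t(\cdot\mid x)=\mathcal N(K_tx+k_t,\ \Sigma_t),
$$
where $K_t$, $k_t/(1+|l_t|)$ and $\ln\Sigma_t$ are bounded and $\mathcal G_t$-measurable. We call $K_t$ the gain. The value of such a policy is $J_t(x)=P_tx^2+2b_tx+J_t(0)$, with $\mathcal G_t$-measurable coefficients.

Given $\pi^j$ with value $J^j$, policy iteration chooses $\pi_t^{j+1}(\cdot\mid x)$ to minimize
$$
\int\big(\mathbb E_t[J^j_{t+1}(Ax+r_tu)]+\lambda\ln\pi(u)\big)\pi(u)\,du .
$$
The minimizer is in the same class. With $G_t^j=\mathbb E_t[P^j_{t+1}r_t^2]$, it is given by
$$
K_t^{j+1}=-\frac{A\,\mathbb E_t[P^j_{t+1}r_t]}{G_t^j},\qquad
k_t^{j+1}=-\frac{\mathbb E_t[b^j_{t+1}r_t]}{G_t^j},\qquad
\Sigma_t^{j+1}=\frac{\lambda}{2G_t^j}.\tag{1}
$$
The optimal policy $\pi^*$ is the fixed point of (1). It has
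$$
K^*=-\frac{AB}{B^2+D^2},\qquad P_t^*=\mu^{T-t},\qquad \mu=\frac{A^2D^2}{B^2+D^2},
$$
and $b_t^*,k_t^*$ are multiples of $l_t$ with coefficients geometric in $T-t$ (Li, 2024, Proposition 1).

The integral above exceeds its minimum by $\lambda$ times the Kullback–Leibler divergence from the minimizer. Backward induction therefore gives three standard facts: $J^*\le J^{j+1}\le J^j$; $\pi^j_t=\pi_t^*$ for $t\ge T-j$; and
$$
\Delta_j:=J^j_0(x_0)-J_0^*(x_0)=\lambda\,\mathbb E^{\pi^j}\sum_{t=0}^{T-1}\mathrm{KL}\big(\pi^j_t(\cdot\mid x_t)\,\|\,\pi_t^*(\cdot\mid x_t)\big).\tag{2}
$$

Let $\Pi_M$ be the set of policies with $|K_t|\le M$, $|k_t|\le e^{MT}(1+|l_t|)$ and $|\ln\Sigma_t|\le MT$. Fix $x_0$, an accuracy $\delta>0$ and a sufficiently large constant $M$, so that in particular $\pi^*\in\Pi_M$. The worst-case number of updates is
$$
N(T)=\sup_{\pi^0\in\Pi_M}\min\{j:\Delta_j\le\delta\}\le T .
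$$
Positive constants $c,C$ may change from line to line and do not depend on $T$, $j$ or $\delta$.

We now normalize the recursion for $P$. Put
$$
R=\frac{B+Dw}{\sqrt{B^2+D^2}},\qquad Z=\frac{D-Bw}{\sqrt{B^2+D^2}},\qquad n_\kappa(v)=\mathbb E[(Z-\kappa R)^2\mid v]>0 .
$$
Then $\mathbb EZ^2=\mathbb ER^2=1$ and $\mathbb E[ZR]=0$, so $\mathbb En_\kappa=1+\kappa^2$. A **weight** is a function $g(v)$ bounded above and away from zero. Define
$$
S(g)=\min_\kappa\mathbb E[gn_\kappa]=\mathbb E[gZ^2]-\frac{(\mathbb E[gZR])^2}{\mathbb E[gR^2]},\qquad
\kappa(g)=\frac{\mathbb E[gZR]}{\mathbb E[gR^2]},
$$
so that $\kappa(g)$ attains the minimum.

Write $K_t^j=K^*-\kappa_t^j\sqrt{\mu/(B^2+D^2)}$ and $f_t^j=P_t^j/P_t^*$. Since $P_t=\mathbb E_t[P_{t+1}(A+K_tr_t)^2]$, we have
$$
f_T^j=1,\qquad f_t^j=\mathbb E_t\big[f^j_{t+1}\,n_{\kappa_t^j}(w_t^l)\big],\qquad \kappa_t^{j+1}=\kappa(f^j_{t+1}),\qquad 1\le f_t^{j+1}\le f_t^j.\tag{3}
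$$
In $\kappa(f^j_{t+1})$, the argument is read as a function of $w_t^l$ with the earlier shocks frozen.

For binary noise, with $\nu=(D^2-B^2)/(D^2+B^2)$,
$$
\mathbb E[ZR\mid v]=\nu\rho v,\qquad (\mathbb E[vZ^2])^2=(1-\nu^2)\rho^2.\tag{4}
$$

## 3 Policy Improvement and Policy Convergence

We begin with exact termination. Part (a) covers the constant-gain initial policies used by Li (2024).

**Theorem 1.**

*(a) If the initial gains $K_t^0$ are deterministic, then $\pi^2=\pi^*$.*

*(b) Let the noise be binary with $\nu\rho\ne0$. An arbitrarily small change to the gain of $\pi^*$, at one period and one level of the liability, gives an initial policy with $\pi^{T-1}\neq\pi^*$.*

*Proof.* See Appendix B. □

Part (b) says nothing about the size of the remaining error. The rest of the paper concerns $N(T)$, which does.

### 3.1 Upper bound

Let $H_v=\mathbb E[(1,w)'(1,w)\mid v]$. Let $\chi$ be the supremum, over pairs of values $v,\tilde v$, of the ratio of the larger to the smaller eigenvalue of $H_v^{-1}H_{\tilde v}$. The Birkhoff coefficient of the noise is
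$$
\tau=\frac{\sqrt\chi-1}{\sqrt\chi+1},
$$
with $\tau=1$ if $\chi=\infty$. For binary noise and $v\ne\tilde v$, the eigenvalues are $\big(\frac{1+\rho}{1-\rho}\big)^{\pm1}$, so $\tau=|\rho|$.

**Lemma 1.** *If $\alpha\in(0,1)$ and $\alpha\ge2\tau^2$, then for all weights $g,h$,*
$$
\mathbb E\big[g^\alpha h^{1-\alpha}n_{\kappa(g)}\big]\le S(g)^\alpha S(h)^{1-\alpha}.
$$

*Proof.* See Appendix C. □

**Theorem 2.** *If $\tau^2<1/2$, then for every initial policy and all $j,t$,*
$$
\ln\frac{P_t^{j+1}}{P_t^*}\le2\tau^2\ln\frac{P_t^j}{P_t^*}\qquad\text{almost surely.}
$$
*Moreover, $N(T)\le C\big(\ln T+\ln\ln(3+1/\delta)\big)$.*

*Proof.* See Appendix C. □

### 3.2 Lower bounds

For a weight $g$, the function $gn_{\kappa(g)}/S(g)$ is a probability density. Define
$$
\Gamma(g)=\ln S(g)-\frac{\mathbb E[gn_{\kappa(g)}\ln g]}{S(g)} .
$$
The condition $\Gamma(g)>0$ is what allows a hedge against $g$ to sustain itself.

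**Theorem 3.** *The following hold for all large $T$.*

*(a) If $\mathbb E[ZR\mid v]$ is not almost surely zero, then $N(T)\ge c\ln T$.*

*(b) If $\Gamma(g)>0$ for some finite-valued weight $g$, then there is $\pi^0\in\Pi_M$, differing from $\pi^*$ only in its gain, such that*
$$
P_0^j\ge e^{cT}P_0^*\quad\text{and}\quad\Delta_j\ge c\lambda T\qquad\text{for all }j\le cT.\tag{5}
$$

*(c) The hypothesis of (b) holds if some finite-valued $\xi=\xi(v)$ satisfies*
$$
\mathbb E[\xi^2Z^2]-(\mathbb E[\xi Z^2])^2<2(\mathbb E[\xi ZR])^2.\tag{6}
$$
*In this case one can also require $|K_t^0-K^*|\le\varepsilon$, for any fixed $\varepsilon>0$. Every noise law with $\rho^2>1/2$, including the Gaussian law, satisfies (6) when $|B|/D$ is small enough.*

*Proof.* See Appendix D. □

## 4 Correlation Threshold in Asset-Liability Management

For binary noise the upper and lower bounds meet. If $\nu\rho=0$, then (4) gives $\kappa^1\equiv0$, and two updates suffice as in Theorem 1(a). Otherwise we have the main result.

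**Theorem 4.** *Let the noise be binary and $|B|\ne D$. There is a number $\rho_c$, depending only on $B/D$, with*
$$
\frac12\le\rho_c^2\le\frac1{1+\nu^2}<1,
$$
*such that*
$$
N(T)=\begin{cases}\Theta(\ln T),&0<|\rho|<\rho_c,\\[1mm] \Theta(T),&\rho_c<|\rho|<1.\end{cases}
$$
*In particular, $\rho_c\to1/\sqrt2$ as the one-period Sharpe ratio $B/D$ tends to zero.*

*Proof.* See Appendix E. □

The slow policies of Theorem 3 use the history of the liability. Li (2024) works with feedback policies, and specifies the noise only through independence over time and its first two moments. Under those assumptions the linear lower bound holds for feedback policies, at every correlation.

**Theorem 5.** *Let $|B|\ne D$, $\rho\in(-1,1)$ and $\varepsilon>0$. There is a sequence of independent bounded pairs $(w_t^x,w_t^l)$, with zero means, unit variances and correlation $\rho$, with the following property. For all large $T$, some feedback policy*
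$$
\pi_t^0(\cdot\mid x)=\mathcal N\big(K(t,l_t)x+k_t^*,\ \Sigma_t^*\big),\qquad |K(t,l)-K^*|\le\varepsilon,
$$
*satisfies (5).*

*Proof.* See Appendix F. □

The noise law in this example varies with $t$, in such a way that $l_t$ determines its own history.

## 5 Numerical Result

We evaluate the bounds for the market of Li (2024), with annual excess return $0.25$ and volatility $0.2$. For a period of $\Delta T$ years, take $B=0.25\,\Delta T$ and $D=0.2\sqrt{\Delta T}$. The figures come from the formulas above, without simulation.

| Rebalancing | $\nu^2$ | Interval containing $\rho_c$ |
|---|---|---|
| Monthly, $\Delta T=1/12$ | 0.592 | $[0.707,\ 0.793]$ |
| Daily, $\Delta T=1/252$ | 0.976 | $[0.707,\ 0.712]$ |

That market has $\rho=0.2$, so the contraction factor for binary noise is $0.08$. Suppose the initial gain stays between $0$ and $2K^*$, with arbitrary dependence on the liability. Then $|\kappa_t^0|\le B/D$, and over five years $\ln f_0^0\le TB^2/D^2<7.82$. Four updates bring $P_0^j$ within $0.04\%$ of $P_0^*$. The bound $T$ asks for 60 updates with monthly rebalancing and 1260 with daily rebalancing.

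Theorem 2 also covers continuous shocks. Let $w=\rho v+\sqrt{1-\rho^2}\,\zeta$, where $\zeta$ is standardized and independent of $v$, and $|v|\le L$. The matrix $H_v^{-1}H_{\tilde v}$ has determinant $1$ and trace $2+\rho^2(v-\tilde v)^2/(1-\rho^2)$. Hence
$$
\tau^2\le\frac{\rho^2L^2}{1-\rho^2+\rho^2L^2}.
$$
For $\rho=0.2$ and liability shocks within four standard deviations, the contraction factor is at most $0.8$.

## 6 Conclusion

The bound of $T$ updates falls to two for deterministic initial gains. For gains that depend on the liability, it falls to order $\log T$ below a correlation threshold and cannot be improved in order above it. These results concern exact policy iteration, not a sampled implementation.

Three cases remain open: the critical correlation $|\rho|=\rho_c$; jointly Gaussian noise with $0<\rho^2\le1/2$, where $\tau=1$ and Theorem 2 does not apply; and the worst case at fixed accuracy when the noise is identically distributed and the initial gain depends only on $(t,l_t)$.

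## Appendix

### A Lemma

**Lemma 2.**

*(a) If $f_1^j$ is deterministic, then $\Delta_{j+1}\ge\frac\lambda2(\ln f_1^j-1)$.*

*(b) Suppose that, for some $\alpha\in(0,1)$ and all weights $g$,*
$$
\mathbb E[g^\alpha n_{\kappa(g)}]\le S(g)^\alpha.\tag{7}
$$
*Then $f_t^{j+1}\le(f_t^j)^\alpha$ for all $j,t$, and $N(T)\le C(\ln T+\ln\ln(3+1/\delta))$.*

*Proof.* (a) By (1), $\Sigma_0^*/\Sigma_0^{j+1}=f_1^j$. The divergence at $t=0$ in (2) is therefore at least $\frac12(1/f_1^j-1+\ln f_1^j)$.

(b) The first claim holds at $T$. If it holds at $t+1$, then (3) and (7) give
$$
f_t^{j+1}\le\mathbb E_t\big[(f^j_{t+1})^\alpha n_{\kappa(f^j_{t+1})}\big]\le S(f^j_{t+1})^\alpha\le(f_t^j)^\alpha .
$$

Let $\pi^0\in\Pi_M$ and $\eta_j=\max_t\|f_t^j-1\|_\infty$. Since $|\kappa_t^0|\le C$ and $\mathbb En_\kappa=1+\kappa^2$, we have $\ln f_t^0\le CT$. Thus $\eta_j\le1/(4T)$ after $C\ln T$ updates.

From then on, $\mathbb E[ZR]=0$, $\mathbb E|ZR|\le1$ and $f^j\ge1$ give $|\kappa_t^{j+1}|\le\eta_j$. Hence
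$$
\eta_{j+1}\le(1+\eta_j^2)^T-1\le2T\eta_j^2,
$$
and $i$ further updates give $\eta_j\le2^{-2^i}$.

It remains to control the other coefficients. Put $L_t=1+|l_t|$. With bounded gains, second moments are amplified by at most a constant factor per period. The entropy of each rule in $\Pi_M$ is $O(T)$. Therefore
$$
0\le J_t^j(0)-J_t^*(0)\le J^0_t(0)-J^*_t(0)\le e^{CT}L_t^2 .
$$
The quadratic $J_t^j-J_t^*$ is nonnegative and has leading coefficient at most $\eta_j\mu^{T-t}$. Its discriminant is nonpositive, so $|b_t^j-b_t^*|\le e^{CT}\sqrt{\eta_j}\,L_t$.

By (1), the means of $\pi_t^{j+1}$ and $\pi_t^*$ now differ by at most $e^{CT}\sqrt{\eta_j}(|x|+L_t)$, and $1\le\Sigma_t^*/\Sigma_t^{j+1}\le1+\eta_j$. In particular $\pi^{j+1}\in\Pi_C$, so $\mathbb E[x_t^2+L_t^2]\le e^{CT}$ under this policy. Equation (2) yields $\Delta_{j+1}\le e^{CT}\eta_j$. It suffices to take $2^i\ge C(T+\ln(3+1/\delta))$. □

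### B Proof of Theorem 1

(a) By (3), $f^0$ is deterministic, so $\kappa^1\equiv0$ and $P^1=P^*$. Then $J_t^1-J_t^*$ is a nonnegative affine function of $x$, which forces $b^1=b^*$. The update (1) uses only $P$ and $b$, so $\pi^2=\pi^*$.

(b) Let $E_t$ be the event that the first $t$ liability shocks equal $+1$. Since $|\bar A-\bar C|<\bar A+\bar C$, this is the event $l_t=l_0(\bar A+\bar C)^t$. Take $\kappa^0_{T-1}=\varepsilon\mathbf 1_{E_{T-1}}$, and $\kappa_t^0=0$ otherwise.

Suppose that $\kappa_t^j=a\mathbf 1_{E_t}$ with $a\neq0$ at $t=T-1-j\ge1$. The later rules of $\pi^j$ are optimal, so $f_t^j=1+a^2\mathbf 1_{E_t}$. By (4), $\mathbb E[ZR\,\mathbf 1_{\{v=1\}}]=\nu\rho/2\ne0$. Hence $\kappa_{t-1}^{j+1}$ is a nonzero multiple of $\mathbf 1_{E_{t-1}}$. By induction, $\kappa_0^{T-1}\ne0$. □

### C Proof of Lemma 1 and Theorem 2

*Step 1: two points.* Fix two values $v_1,v_2$ and write $n_i=n_\kappa(v_i)$. We first prove the inequality with the expectation replaced by the sum over these two points, also in the definitions of $S$ and $\kappa(\cdot)$.

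We have $n_i=y'H_{v_i}y$, where $Z-\kappa R=y_1+y_2w$. As $\kappa$ varies, $y$ runs through a line that misses the origin. Diagonalize the two forms simultaneously and rescale them, absorbing the scale factors into both $g$ and $h$. We may then assume
$$
n_1=ay_1^2+y_2^2,\qquad n_2=y_1^2+ay_2^2,\qquad 1\le a\le\sqrt\chi,
$$
on a line $\ell_1y_1+\ell_2y_2=1$. The function $\Phi(z)=(az+1)/(z+a)$ satisfies, for $z>0$,
$$
0\le\frac{d\ln\Phi}{d\ln z}=\frac{a^2-1}{a^2+1+a(z+1/z)}\le\frac{a-1}{a+1}\le\tau .
$$

Let $\psi(s)$ be the value of $\ln(n_1/n_2)$ at the minimizer of $e^sn_1+n_2$ on the line. If $\ell_1\ell_2=0$, then $\psi$ is constant. Otherwise, at the minimizer,
$$
y_1^2/y_2^2=(\ell_1/\ell_2)^2\,\Phi(e^s)^{-2},\qquad n_1/n_2=\Phi(y_1^2/y_2^2).
$$
In both cases $|\psi'|\le2\tau^2\le\alpha$.

By homogeneity, take $g=(e^{s_0},1)$ and $h=(e^{s_1},1)$. Let $\Lambda(s)=\ln\min(e^sn_1+n_2)$. Let $F(s)=\ln(e^sn_1+n_2)$, with $n_1,n_2$ frozen at the minimizer for $s_0$. Writing $\sigma(s)=e^s/(1+e^s)$, we have
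$$
F(s_0)=\Lambda(s_0),\qquad F'(s)=\sigma(s+\psi(s_0)),\qquad\Lambda'(s)=\sigma(s+\psi(s)),
$$
the last by the envelope theorem. Hence
$$
\begin{aligned}
&\alpha\Lambda(s_0)+(1-\alpha)\Lambda(s_1)-F(\alpha s_0+(1-\alpha)s_1)\\
&\qquad=(1-\alpha)\int_{s_0}^{s_1}\big[\sigma(s+\psi(s))-\sigma(s-\alpha(s-s_0)+\psi(s_0))\big]ds .
\end{aligned}
$$
Since $|\psi'|\le\alpha$, the integrand is nonnegative for $s>s_0$ and nonpositive for $s<s_0$. The integral is therefore nonnegative, which is the two-point inequality.

*Step 2: general noise.* Fix $\kappa=\kappa(g)$ and $\tilde\kappa=\kappa(h)$. Define
$$
U=n_\kappa\big[(n_\kappa/n_{\tilde\kappa})^{(1-\alpha)/\alpha}-1\big],\qquad V=\partial_\kappa n_\kappa .
$$
Optimality of $\kappa$ gives $\mathbb E[gV]=0$. We claim that $\mathbb E[gU]\le0$.

Where $V(v)=0$, the point $\kappa$ minimizes $n_\cdot(v)$, so $U(v)\le0$. If $V$ does not take both signs, then $V=0$ almost surely and the claim follows.

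Otherwise, let $V(v_1)>0>V(v_2)$. Then $\kappa$ is the minimizer for the two-point weights $g_i=1/|V(v_i)|$. Apply Step 1 with $h_i=g_i(n_\kappa/n_{\tilde\kappa})^{1/\alpha}(v_i)$, and bound the minimum for $(h_1,h_2)$ by the value at $\tilde\kappa$. With $X=\sum_ig_i(n_\kappa+U)(v_i)$, this gives
$$
X\le\Big(\sum_ig_in_\kappa(v_i)\Big)^\alpha X^{1-\alpha}.
$$
Thus $\sum_ig_iU(v_i)\le0$, that is, $(U/V)(v_1)\le(U/V)(v_2)$. Choose a real number $\beta$ between $\sup_{V>0}U/V$ and $\inf_{V<0}U/V$. Then $U\le\beta V$ everywhere, which proves the claim.

Hölder's inequality now gives
$$
\mathbb E[g^\alpha h^{1-\alpha}n_\kappa]
=\mathbb E\big[(g(n_\kappa+U))^\alpha(hn_{\tilde\kappa})^{1-\alpha}\big]
\le S(g)^\alpha S(h)^{1-\alpha}.
$$
This proves Lemma 1. Taking $h=1$ gives (7) with $\alpha=2\tau^2$, or with every $\alpha\in(0,1)$ if $\tau=0$. Theorem 2 follows from Lemma 2(b). □

### D Proof of Theorem 3

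All initial policies below have $k^0=k^*$ and $\Sigma^0=\Sigma^*$, so we only specify $\kappa^0$. Fix $\varepsilon\in(0,1]$.

A construction on fewer than $T$ periods is *padded* by placing periods in front of it, with $\kappa^0=0$, whose shocks are ignored. By (3), $f_0^j$ and $f_1^j$ then both equal the deterministic value of $f^j$ at the start of the construction. So Lemma 2(a) applies.

**Part (a).** Let $\xi=\operatorname{sign}\mathbb E[ZR\mid v]$, and let $g_a=e^{a\xi}/\mathbb E[e^{a\xi}Z^2]$ for $a\in[0,1]$. Then $|\ln g_a|\le2$ and $\mathbb E[g_aZ^2]=1$. Also $\kappa(g_0)=0$, while $\kappa(g_1)>0$ because $\mathbb E[(e^\xi-1)ZR]>0$. Put
$$
\beta=\min\{\ln(1+\varepsilon^2),\ \ln(1+\kappa(g_1)^2)\}\in(0,1).
$$

For successive $j$ we construct a family of initial gains, on a common number of periods and indexed by $y\in[0,I_j]$. At the start of the construction:

- $f^i$ does not depend on $y$ for $i<j$;
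- $\ln f^j=y$;
- $f^i=1$ for $i>j$.

For $j=0$, use $T_0=\lfloor(T-1)/2\rfloor$ periods with a constant $\kappa^0\in[0,\varepsilon]$. Then $\ln f^0=T_0\ln(1+(\kappa^0)^2)$ and $f^1=1$, so we can take $I_0=\beta T_0$.

Suppose the family for $j$ is given and $I_j\ge4$. Place $L=\lfloor I_j/4\rfloor$ new periods in front, with $\kappa^0=0$. After them, use the member with index
$$
y=\frac{I_j}2+\sum_{t<L}\ln g_a(w_t^l)\in[0,I_j].
$$
By induction on $i$ in (3), the new periods have $\kappa^i=0$ for $i\le j$. For $i<j$, $f^i$ is constant on them and independent of $a$. Next, for $t\le L$,
$$
f_t^j=e^{I_j/2}\prod_{u<t}g_a(w_u^l).
$$
Thus $f_0^j$ does not depend on $a$, and $\kappa_t^{j+1}=\kappa(g_a)$ for $t<L$. It follows that $f_t^{j+1}=(1+\kappa(g_a)^2)^{L-t}$. This is deterministic, so $f_0^{j+2}=1$. As $a$ varies, $\ln f_0^{j+1}$ covers $[0,\beta L]$. We obtain the next family with $I_{j+1}=\beta L$.

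Since $I_{j+1}\le I_j/4$, the total length is at most $T_0+I_0/3\le T-1$. Since $I_{j+1}\ge\beta I_j/8$, we have $I_j>\max\{4,\,1+2\delta/\lambda\}$ for $j=\lfloor c\ln T\rfloor$ and large $T$. Pad the member $y=I_j$. Lemma 2(a) gives $\Delta_{j+1}>\delta$. □

**Part (b).** We build a second solution $e^{Y_t}$ of the Riccati recursion $f_t=S(f_{t+1})$ on the first $m$ periods, and show that the iterates leave it slowly.

*Step 1: constants.* Label the finitely many level sets of $g$ of positive probability by $i$. Put $n_{\kappa,i}=\mathbb E[n_\kappa(v);\,v\text{ in level set }i]>0$. The initial gain below depends on the shocks only through their labels. By (3), so do all $f^j$ and $\kappa^j$.

For $s\in[0,1]$, let
$$
g_s=g^s/S(g^s),\qquad p_{s,i}=g_{s,i}\,n_{\kappa(g_s),i}.
$$
Each $p_s$ is a positive probability vector, continuous in $s$. So there are constants $p,b>0$ with $p_{s,i}\ge p$ and $|\ln g_{s,i}|\le b$.

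The hypothesis $\Gamma(g)>0$ says that $\sum_ip_{1,i}\ln g_{1,i}<0$. We can therefore choose $\theta\in(0,1]$ small, and then $\omega\in(0,1)$, such that
$$
\sum_ip_{1,i}\,g_{1,i}^\theta\le\omega^2,\qquad(1-p)e^{\theta b}\le\omega^2.\tag{8}
$$
By uniform continuity, there is $\bar\eta\in(0,1)$ such that, for all $s$ and $i$,
$$
n_{\kappa(g_sh),i}\le\omega^{-1}n_{\kappa(g_s),i}\quad\text{whenever $h$ is a function of the label with }1-\bar\eta\le h\le1.\tag{9}
$$

*Step 2: the initial policy.* The function $d(s)=-\min_i\ln g_{s,i}$ is continuous, with $d(0)=0$ and $d(1)>0$. For $y\ge d(1)$ put $s(y)=1$. For $0\le y<d(1)$ let $s(y)$ be the smallest solution of $d(s)=y$.

We work on $T-1$ periods and pad afterwards. Let $m=\lfloor c_0T\rfloor$ and define
$$
Y_0=\frac{m\ln(1/\omega)}{2\theta},\qquad Y_{t+1}=Y_t+\ln g_{s(Y_t)}(w_t^l),\qquad t<m .
$$
This process is nonnegative and is absorbed at $0$.

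Set $\kappa_t^0=\kappa(g_{s(Y_t)})$ for $t<m$. On the remaining periods, use the constant $\kappa\ge0$ that solves
$$
(1+\kappa^2)^{T-1-m}=e^{Y_m}.
$$
Since $Y_m\le Y_0+bm$, a small $c_0$ makes this $\kappa$ at most $\varepsilon$. All gains are thus bounded independently of $T$. Because $S(g_s)=1$, backward induction gives $f_t^0=e^{Y_t}$ for $t\le m$.

*Step 3: a Lyapunov function.* For $t\le m$, let
$$
W_t=\omega^{m-t}e^{\theta Y_t}\mathbf 1_{\{Y_t>0\}}.
$$
For $t<m$, write $s=s(Y_t)$, and write $W_{t+1,i}$ for the next value when the label is $i$. Then
$$
\sum_ip_{s,i}W_{t+1,i}\le\omega W_t,\qquad W_{t+1,i}\le\omega^{-1}e^bW_t.\tag{10}
$$
The second bound is immediate. The first is trivial if $Y_t=0$, and follows from the first part of (8) if $Y_t\ge d(1)$. If $0<Y_t<d(1)$, a label of mass at least $p$ sends $Y$ to $0$, and the second part of (8) applies.

*Step 4: persistence.* Put $\eta_t^j=1-f_t^je^{-Y_t}$. Since $1\le f^j\le f^0$, we have $0\le\eta_t^j\le1$, and $\eta_t^j=0$ when $Y_t=0$. With $Q=e^b/(\omega\bar\eta)$, we claim that
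$$
\eta_t^j\le Q^jW_t\qquad\text{for all }j\ge0,\ t\le m.\tag{11}
$$

This holds for $j=0$. Assume it for $j$, and prove it for $j+1$ by backward induction on $t$. It is immediate if $Y_t=0$ or $Q^{j+1}W_t\ge1$, and these two cases cover $t=m$.

In the remaining case, (10) and the hypothesis for $j$ give $\eta^j_{t+1,i}\le\bar\eta$ for every $i$. Now $\kappa_t^{j+1}=\kappa\big(g_s(1-\eta^j_{t+1})\big)$. The numbers $\tilde p_i=g_{s,i}\,n_{\kappa_t^{j+1},i}$ satisfy
$$
\tilde p_i\le\omega^{-1}p_{s,i},\qquad\sum_i\tilde p_i\ge S(g_s)=1,
$$
by (9) and the definition of $S$. By (3),
$$
1-\eta_t^{j+1}=\sum_i\tilde p_i\,(1-\eta^{j+1}_{t+1,i})\ge1-\omega^{-1}Q^{j+1}\sum_ip_{s,i}W_{t+1,i}\ge1-Q^{j+1}W_t .
$$
This proves (11).

Finally, $W_0=\omega^{m/2}$. For $j\le cT$ we therefore have $\eta_0^j\le1/2$, so $f_0^j\ge e^{Y_0}/2$, where $Y_0$ is of order $T$. Padding and Lemma 2(a) give (5). □

**Part (c).** Let $\Lambda(a)=\ln S(e^{a\xi})$, a smooth function with $\Lambda(0)=0$. By the envelope theorem,
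$$
\Gamma(e^{a\xi})=\Lambda(a)-a\Lambda'(a)=-\tfrac12\Lambda''(0)a^2+O(a^3).
$$
The formula for $S$ gives
$$
\Lambda''(0)=\mathbb E[\xi^2Z^2]-(\mathbb E[\xi Z^2])^2-2(\mathbb E[\xi ZR])^2 .
$$
Under (6), part (b) therefore applies to $g=e^{a\xi}$ for every small $a\neq0$. As $a\to0$, $\kappa(g_s)\to0$ uniformly in $s$. So the initial gain can be kept as close to $K^*$ as desired.

When $B=0$ we have $Z=1$ and $R=w$, and (6) for $\xi=v$ reads $1<2\rho^2$. This strict inequality survives replacing $v$ by a finite-valued approximation in $L^2$. By continuity, it then holds for small $|B|/D$. □

### E Proof of Theorem 4

For binary noise, $n_\kappa$ depends only on $\rho$ and $B/D$. Replacing $v$ by $-v$ in (3), we may assume $\rho>0$. Define
$$
\rho_c=\sup\{\rho\in[0,1):\ \Gamma(g)\le0\text{ for all weights }g\text{ at correlation }\rho\}.
$$

*Location of $\rho_c$.* If $\rho^2<1/2$, Lemma 1 gives (7). When $S(g)=1$, this says that $g^{\alpha-1}$ has mean at most $1$ under the density $gn_{\kappa(g)}$. By Jensen's inequality, $\Gamma(g)\le0$. As $\Gamma$ is unchanged by scaling $g$, we get $\rho_c^2\ge1/2$.

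By (4), condition (6) with $\xi=v$ reads $(1+\nu^2)\rho^2>1$. Hence $\rho_c^2\le1/(1+\nu^2)$.

*Above $\rho_c$.* Theorem 3(b) and $N(T)\le T$ give $N(T)=\Theta(T)$.

*Below $\rho_c$.* Theorem 3(a) and (4) give the lower bound. For the upper bound, by Lemma 2(b), it suffices to prove (7) for some $\alpha<1$.

Choose $\rho_1\in(\rho,1)$ at which $\Gamma\le0$ for all weights, and let $(w,v_1)$ be binary with correlation $\rho_1$. Let $v$ be $v_1$ times an independent sign with mean $\vartheta=\rho/\rho_1<1$. Then $(w,v)$ is binary with correlation $\rho$, and we may compute with this pair. A superscript $1$ marks quantities for $(w,v_1)$.

Let $S(g)=1$, and write $g(v)=a(1+yv)$ with $|y|<1$. Put
$$
\bar g(v_1)=\mathbb E[g(v)\mid v_1]=a(1+\vartheta yv_1).
$$
Since $v$ and $w$ are independent given $v_1$, we have $\mathbb E[gn_\kappa]=\mathbb E[\bar gn^1_\kappa]$ for all $\kappa$. So $S^1(\bar g)=1$, with the same minimizer $\kappa=\kappa(g)$. This forces $\min\bar g\le1\le\max\bar g$, and hence $|\ln\bar g|\le C|y|$. Here and below, constants depend only on $\vartheta$.

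Given $v_1$, the ratio $X=g/\bar g$ has mean $1$ and variance at least $(1-\vartheta^2)y^2/4$. Also $0<X\le2/(1-\vartheta)$. For $\beta\in(0,1/2]$, Taylor's formula gives
$$
\mathbb E[X^{1-\beta}\mid v_1]\le1-c\beta y^2
$$
and
$$
\mathbb E[\bar g^{1-\beta}n_\kappa^1]\le1+\beta\,\Gamma^1(\bar g)+C\beta^2y^2\le1+C\beta^2y^2 .
$$
Consequently,
$$
\mathbb E[g^{1-\beta}n_\kappa]\le(1-c\beta y^2)(1+C\beta^2y^2)\le1
$$
for a small $\beta$ that does not depend on $g$. By homogeneity, (7) holds with $\alpha=1-\beta$. □

### F Proof of Theorem 5

Choose $\rho_0\in(|\rho|,1)$ with $(1+\nu^2)\rho_0^2>1$. Let $v_t,v_t',v_t''$ be independent symmetric signs, and set
$$
w_t^l=v_t\cos\phi_t+v_t'\sin\phi_t,\qquad
w_t^x=\rho_0v_t+a_tv_t'+\sqrt{1-\rho_0^2-a_t^2}\;v_t'',\qquad
a_t=\frac{\rho-\rho_0\cos\phi_t}{\sin\phi_t}.
$$
The angles $\phi_t$ lie in a small interval around $\arccos(\rho/\rho_0)$ on which $a_t^2<1-\rho_0^2$. These pairs have zero means, unit variances and correlation $\rho$.

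We choose the angles successively so that the $4^t$ histories of $(v,v')$ give distinct nonzero values of $l_t$. Suppose this holds at $t$. Since $\bar A\bar C\neq0$, a zero or a coincidence among the values of $l_{t+1}$ is a nontrivial linear relation among $1$, $\cos\phi_t$ and $\sin\phi_t$. Only finitely many angles in the interval are excluded, so a suitable $\phi_t$ exists. Hence $\mathcal G_t=\sigma(l_t)$, and every function of $v_0,\dots,v_{t-1}$ is a function of $l_t$.

Equations (1) and (2), the formulas for $\pi^*$, and Lemma 2(a) do not require identical distributions. Moreover,
$$
\mathbb E[w_t^x\mid v_t]=\rho_0v_t,\qquad\mathbb E[(w_t^x)^2\mid v_t]=1 .
$$
So, for an initial gain that depends only on the signs $v_t$, the iterates $(f^j,\kappa^j)$ obey (3) for binary noise with correlation $\rho_0$. That noise satisfies (6) with $\xi=v$. The policy given by Theorem 3(c) is therefore a feedback policy of the stated form, and it satisfies (5). □
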